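# AGAL: Gradient Assisted Learning with an Optimal Number of Assistance Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gradient Assisted Learning (GAL), organizations that hold different features of the same objects build an additive predictor by exchanging residuals and fitted values. Diao, Ding and Tarokh proved that GAL attains the smallest loss in the span of the local classes, with an error bound no better than order $T^{-1/3}$ after $T$ rounds. Known greedy methods give $O(1/T)$. We propose Accelerated GAL (AGAL), which exchanges the same vectors and one extra number per organization and round. If the loss is smooth in $L_2$ and each organization calls its weak learner $k$ times per round, the error is $O(1/T^2+1/(kT))$. The constant does not depend on the number of organizations, the sample size, or the size of the classes. Under the original smoothness assumption alone, the error is $O(1/T^2)$ for finite-dimensional classes and $O(1/T)$ for arbitrary ones. Lower bounds for randomized protocols show that the first and last of these rates are optimal for all $T$ and $k$.

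## 1 Introduction

Hospitals, banks and other large organizations can afford local computation much more easily than repeated coordination. The main cost of a collaboration is therefore its number of rounds.

GAL [1] is a protocol for such collaborations. One organization, Alice, holds the labels and a convex loss $\mathcal L$, and each organization $m$ holds a class $\mathcal F_m$ of functions of its own features. Theorem 1 of [1] shows that an abstract form of GAL, with learning rates bounded by $a_t$, converges to the infimum of $\mathcal L$ over $\mathrm{span}(\mathcal F_1,\dots,\mathcal F_M)$ at the rate $O(\sum_{t\le T}(a_{1:t}/a_{1:T})a_t^2)$. We determine the best rate that a protocol for this problem can have.

AGAL works as follows. Alice broadcasts a weighted sum of all past pseudo-residuals. Each organization fits this vector with a penalty and returns the fitted values and the penalty paid. Alice chooses assistance weights by trading her loss against these penalties, and averages the weighted fit into her model. The penalty grows from round to round, just fast enough to absorb the error of inexact local fitting. Our contributions are the following.

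- We prove the rate $O(1/T^2+1/(kT))$ for arbitrary local classes under $L_2$ smoothness. The number of rounds falls to the square root of what greedy methods need, with the same order of weak-learner calls.
- Under the smoothness assumption of [1], we prove the rate $O(1/T^2)$ for bounded classes on any finite training sample. The constant involves only the geometry of the individual classes.
- We prove that $1/T^2+1/(kT)$ is the minimax rate under $L_2$ smoothness. Under the assumption of [1] alone, the minimax rate over arbitrary classes is $1/T$ for every $k$. So a dimension-free speedup requires an additional assumption.

## 2 Related work

**Boosting and Greedy Approximation** The analysis in [1] follows Zhang and Yu [2]. Temlyakov [3] obtains every exponent below $1/3$ for related expansions. Rescaling or refitting the model gives $O(1/T)$ [4–7], which is optimal when each step adds one function [8]. Bellet et al. [9] obtain this rate in rounds for dictionaries spread over a network. Their communication lower bound requires one node to hold all selected functions, which GAL does not need. The $O(1/T^2)$ bounds for accelerated matching pursuit [10] and boosting [11] contain geometric constants of the pooled dictionary, such as its minimal cosine angle.

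**Accelerated Optimization** Conditional gradient sliding [12] uses few gradients and many linear minimizations. We borrow this idea, although a linear minimization over the pooled class would itself cost a round here. The closest work is that of Lan and Zhang [14], which builds on Nesterov's scheme for a maximum of functions [13, §2.3]. Applied to the Fenchel dual of our problem, their Theorem 3.3(b) gives a $1/T^2$ rate free of $M$, provided that a norm bound is fixed in advance and each organization projects exactly onto its convex hull. Solving for the simplex weights implicitly is an idea from these works. Our method needs no norm bound, works with any prescribed number of weak-learner calls, and covers non-Euclidean smoothness. Its averaging scheme comes from optimistic online-to-batch conversion [15, 16].

**Assisted Learning** Geometric convergence is known for linear and generalized linear models [17–19], with rates that depend on the conditioning of the pooled design. We assume neither strong convexity nor good conditioning.

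**Lower Bounds** We use the two-machine chain of [20], the sparsity argument of [8], rotation invariance as in [21], and the pointer-chasing method of [22]. Our construction for the $1/T$ bound was suggested by examples of large martingale transforms in Banach spaces [23]. Karbasi and Larsen [24] limit parallel boosting with an adversarial weak learner and non-adaptive batches. In our model the weak learner is exact, and calls within a round are adaptive.

## 3 Accelerated Gradient Assisted Learning

### 3.1 Notation

Predictors belong to a real Hilbert space $H$ with norm $\|\cdot\|_2$. On a training sample, $\langle u,v\rangle=\mathbb E_N\,u^{\mathsf T}v$. Let $\mathcal S_m=\mathrm{span}(\mathcal F_m)$ and $\mathcal S=\mathcal S_1+\dots+\mathcal S_M$, and let $P_M$ be the probability simplex. Define

$$\|f\|_{1,m}=\inf\Big\{\sum_j|\mu_j|: f=\sum_j\mu_jg_j,\ g_j\in\mathcal F_m\Big\},\qquad \|f\|_1=\inf\Big\{\sum_m\|f_m\|_{1,m}: f=\sum_mf_m\Big\}.$$

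The second quantity is the norm used in [1]. We write $a_{1:t}=a_1+\dots+a_t$.

### 3.2 Problem

Alice wants to minimize $\mathcal L$ over $\mathcal S$. Unless stated otherwise, $\mathcal L$ is convex and differentiable, and one of the following holds with a constant $C>0$.

**(A1)** For all $f\in\mathcal S$ and $g\in\bigcup_m\mathcal F_m$, the function $u\mapsto\mathcal L(f+ug)$ has a second derivative, which is at most $C$.

**(H)** Every $g\in\bigcup_m\mathcal F_m$ has $\|g\|_2\le1$, and $\mathcal L(f+v)\le\mathcal L(f)+\langle\nabla\mathcal L(f),v\rangle+\frac C2\|v\|_2^2$ for all $f,v\in\mathcal S$.

Assumption (A1) is that of [1]. Assumption (H) is the usual way of verifying it, and holds for the squared, logistic and softmax cross-entropy losses with normalized classes.

A *call* to the weak learner of organization $m$ takes $u\in H$ and returns a maximizer of $\langle u,g\rangle$ over $g\in\pm\mathcal F_m$. We assume that maximizers exist. For a class of unit-norm functions, a call is a least-squares fit of $u$ by a multiple of one function.

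A *$(T,k)$-protocol* knows $H$ and $\mathcal L$, may be randomized, and accesses the classes only through calls. In each of $T$ rounds, every organization makes at most $k$ adaptive calls to its own weak learner, and then all information is pooled. The output is any linear combination of the returned functions.

### 3.3 The AGAL Algorithm

We start from $F^0=0$. Another starting point is handled by translating $\mathcal L$.

> **Algorithm 1: AGAL**
>
> **Learning Stage.** Set $a_t=t/(4C)$, $U^0=0$ and $r^0=-\nabla\mathcal L(F^0)$. For $t=1,2,\dots$:
>
> 1. Alice broadcasts $V^t=U^{t-1}+a_tr^{t-1}$.
> 2. In parallel, each organization $m$ returns a fit $z_m^t\in\mathcal S_m$ and a number $c_m^t$.
> 3. With $F^t(w)=\frac{t-1}{t+1}F^{t-1}+\frac2{t+1}\sum_mw_mz_m^t$, Alice computes
> $$w^t\in\operatorname*{argmin}_{w\in P_M}\ a_{1:t}\,\mathcal L(F^t(w))+\sum_mw_m\big(c_m^t-\langle U^{t-1},z_m^t\rangle\big).$$
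> 4. She sets $F^t=F^t(w^t)$, $r^t=-\nabla\mathcal L(F^t)$ and $U^t=U^{t-1}+a_tr^t$.
>
> **Prediction Stage.** Alice gathers the local predictions and returns
> $$F^T(x)=\sum_{t=1}^T\frac{2t}{T(T+1)}\sum_mw_m^tz_m^t(x_m).$$

In Step 2 an organization uses one of the procedures below. We omit the indices of $V^t$, $z_m^t$ and $c_m^t$. None of the procedures requires knowing $\mathcal L$.

**(P1) One call.** Obtain $g$ by a call on $V$, and let $s=\langle V,g\rangle/(4t)$. Return $z=sg$ and $c=(2t-1)s^2$.

**(P2) $k$ calls.** Let $\delta=4/(k+1)$, $\beta=(2t-1)\delta$, $z_0=0$ and $\nu_0=0$. For $j=1,\dots,k$, put $\gamma=2/(j+1)$, obtain $g$ by a call on $u=V-2(1-\gamma)z_{j-1}$, and set

$$s=\frac{\langle u,g\rangle}{2(\beta+\gamma)},\qquad z_j=(1-\gamma)z_{j-1}+\gamma sg,\qquad \nu_j=(1-\gamma)\nu_{j-1}+\gamma s^2.$$

Return $z=z_k$ and $c=\|z\|_2^2+(\beta-\delta)\nu_k$.

**(P3) Regularized fit.** Return a maximizer $z\in\mathcal S_m$ of $\langle V,z\rangle-\psi_m(z)$, and $c=\psi_m(z)$. The penalty $\psi_m$ depends only on $\mathcal F_m$ and is specified in Appendix B.2. For $\psi_m=\frac12\|\cdot\|_2^2$, this is ordinary least squares.

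**Theorem 1.** *The following bounds hold for all $M\ge1$, $T\ge1$ and $f=\sum_mf_m$ with $f_m\in\mathcal S_m$.*

*(a) Under (H), AGAL with (P2) satisfies*

$$\mathcal L(F^T)-\mathcal L(f)\le 8C\|f\|_1^2\Big(\frac1{T^2}+\frac8{kT}\Big).$$

*(b) Under (H), if each $\mathcal S_m$ is closed, AGAL with ordinary least squares satisfies*

$$\mathcal L(F^T)-\mathcal L(f)\le\frac{4C}{T^2}\Big(\sum_m\|f_m\|_2\Big)^2.$$

*(c) Under (A1), suppose that each $\mathcal F_m$ is bounded and $d_m=\dim\mathcal S_m<\infty$. Let $\kappa=\max_m\min\{d_m,\ 2e\ln\max(3,|\mathcal F_m|)\}$. Then AGAL with (P3) satisfies*

$$\mathcal L(F^T)-\mathcal L(f)\le 4C\kappa\|f\|_1^2/T^2.$$

*(d) Under (A1), AGAL with (P1) satisfies $\mathcal L(F^T)-\mathcal L(f)\le16C\|f\|_1^2/T$.*

*In each case, $\mathcal L(F^T)\to\inf_{\mathcal S}\mathcal L$.*

**Theorem 2.** *Fix $M\ge2$, $T,k\ge1$, $C,B>0$, and a $(T,k)$-protocol with output $\hat F$.*

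*(a) There are a least-squares instance satisfying (H) and an $f\in\mathcal S$ with $\|f\|_1\le B$ such that*

$$\mathbb E\,\mathcal L(\hat F)-\mathcal L(f)\ge\frac{CB^2}{16}\max\Big\{\frac1{(T+1)^2},\frac1{kT}\Big\}.$$

*(b) There are an instance satisfying (A1) and an $f\in\mathcal S$ with $\|f\|_1\le B$ such that, with probability at least $1/2$,*

$$\mathcal L(\hat F)-\mathcal L(f)\ge\frac{CB^2}{25(T+1)}.$$

Thus parts (a) and (d) of Theorem 1 are optimal up to absolute constants. The proofs are in Appendix B.

## 4 Case Studies

**Baselines** The table gives the order of the cost of coming within $\varepsilon$ of every $f$ with $\|f\|_1\le B$, where $R=CB^2/\varepsilon\ge1$.

| Method | Assumption | Rounds | Calls per organization |
|---|---|---|---|
| GAL, bound of [1] | (A1) | $\varepsilon^{-3}$ at best | one local fit per round |
| Relaxed greedy methods [4–9] | (A1) | $R$ | $R$ |
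| AGAL, (P3) | (A1), finite dimension | $\sqrt{\kappa R}$ | one local fit per round |
| AGAL, (P2) with $k\approx\sqrt R$ | (H) | $\sqrt R$, optimal | $R$, optimal |

**Boosted trees** Take the binary logistic loss and trees with values in $[-1,1]$. Then (H) holds with $C=1/4$. Fitting $k=T$ trees per round gives error at most $18\|f\|_1^2/T^2$, for any depth, sample size and number of organizations.

**Model autonomy** The conditions in the proof concern each organization separately. Under (H), some may use least squares while others use (P2), each with its own $k$. Lemma 1 gives the resulting bound.

**Non-differentiable losses** Let $\mathcal L$ be convex and $G$-Lipschitz on $H$, as the absolute and hinge losses are, and let the classes lie in the unit ball. The Moreau envelope $\mathcal L_C(f)=\min_h\{\mathcal L(h)+\frac C2\|f-h\|_2^2\}$ satisfies (H), and $\mathcal L-G^2/(2C)\le\mathcal L_C\le\mathcal L$. Put $\eta=(T^{-2}+8/(kT))^{1/2}$ and $C=G/(4B\eta)$. Theorem 1(a) applied to $\mathcal L_C$ gives

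$$\mathcal L(F^T)-\mathcal L(f)\le4GB\eta\qquad\text{whenever }\|f\|_1\le B.$$

## 5 Conclusion

AGAL attains the optimal number of assistance rounds for any number of organizations. Extra local computation improves the rate from $1/T$ to as much as $1/T^2$ when the loss is smooth in $L_2$. It gives no improvement in the worst case over all classes when the loss is only smooth along the weak learners.

# Appendix

## A Additional Discussions

### A.1 Unknown smoothness constant

Algorithm 1 uses an upper bound on $C$, which [1] does not need. This can be avoided at a logarithmic cost. In epoch $j=1,2,\dots$, restart and run $2^j$ rounds with $j$ in place of $C$. After $T\ge2$ rounds, the last completed epoch has $T/4\le2^j\le T$. Once $j\ge C$, its output satisfies Theorem 1 with $C$ replaced by $\log_2T$ and $T$ replaced by $T/4$.

### A.2 Limitations and future work

Our bounds concern AGAL, not the unmodified iteration of [1]. They control optimization error and assume exact calls. We do not treat generalization, privacy, or weak learners that are accurate only up to a constant factor. We also do not claim that the factor $\kappa$ in Theorem 1(c) is optimal.

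## B Theoretical Analysis

**Remarks on Theorem 1:** No schedule makes the bound of [1] better than order $T^{-1/3}$. Its first summand is $a_1^3/a_{1:T}$. Also $\sum_{t\le T}a_t\sqrt{a_{1:t}}\ge\frac23a_{1:T}^{3/2}$, so by Cauchy–Schwarz the sum is at least $4a_{1:T}^2/(9T)$. The larger of these two quantities is at least of order $T^{-1/3}$.

The order in part (d) is known for other algorithms [6, 7]. We include it to show that AGAL is also optimal under (A1) alone. Theorem 2(b) shows that $\kappa$ in part (c) cannot be replaced by an absolute constant for any protocol with a fixed budget of calls.

### B.1 A general bound

Let $\|\cdot\|$ be a seminorm on $\mathcal S$ such that

$$\mathcal L(F+v)\le\mathcal L(F)+\langle\nabla\mathcal L(F),v\rangle+\tfrac C2\|v\|^2\qquad(F,v\in\mathcal S).\tag{1}$$

Under (H) we take $\|\cdot\|_2$. Under (A1) we may take $\|\cdot\|_1$. To see this, let $v=\sum_j\mu_jg_j$ with $s=\sum_j|\mu_j|>0$. Then $F+v$ is the convex combination of the points $F+s\,\mathrm{sign}(\mu_j)g_j$ with weights $|\mu_j|/s$. Convexity and Taylor's theorem along each $g_j$ give (1) with $s$ in place of $\|v\|$. Now take the infimum over representations.

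**Lemma 1.** *Assume (1). For $t\ge1$, let $\psi_{m,t}:\mathcal S_m\to[0,\infty)$ be positively homogeneous of degree two, and put $\psi_{m,0}=\frac12\|\cdot\|^2$. Suppose that for all $m$, $t\ge1$ and $h\in\mathcal S_m$,*

$$\psi_{m,t}(h)\ge c_m^t+\langle V^t,h-z_m^t\rangle+\tfrac12\|h-z_m^t\|^2,\tag{2}$$

$$c_m^t\ge\psi_{m,t-1}(z_m^t).\tag{3}$$

*Then, for all $f=\sum_mf_m$ with $f_m\in\mathcal S_m$,*

$$\mathcal L(F^T)-\mathcal L(f)\le\frac{8C}{T(T+1)}\Big(\sum_m\sqrt{\psi_{m,T}(f_m)}\Big)^2.$$

*Proof.* Define

$$\Lambda_t(h)=\sum_{s\le t}a_s\big[\mathcal L(F^s)+\langle\nabla\mathcal L(F^s),h-F^s\rangle\big].$$

This function is affine with slope $-U^t$, and $\Lambda_t\le a_{1:t}\mathcal L$ by convexity. We prove by induction that

$$a_{1:t}\,\mathcal L(F^t)\le\Lambda_t(h)+\psi_{m,t}(h)\qquad\text{for all }m\text{ and }h\in\mathcal S_m.\tag{4}$$

Fix $t$. Write $\bar z=\sum_mw_m^tz_m^t$, $\bar c=\sum_mw_m^tc_m^t$, and

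$$\Delta=\mathcal L(F^{t-1})-\mathcal L(F^t)-\langle\nabla\mathcal L(F^t),F^{t-1}-F^t\rangle.$$

Let $\mu=1/C$ if $t=1$, and $\mu=a_{1:t-1}=t(t-1)/(8C)$ otherwise. In both cases $Ca_t^2\le\mu$.

*Step 1: the weighted fit.* We claim that

$$\Lambda_t(\bar z)+\bar c\ge a_{1:t}\,\mathcal L(F^t)+\mu\Delta.\tag{5}$$

If $t=1$, then $F^1=\bar z$ and $\Lambda_1(\bar z)=a_1\mathcal L(F^1)$. By (3), convexity and (1), we have $\bar c\ge\frac12\|\bar z\|^2\ge\Delta/C$, which proves (5).

If $t\ge2$, apply (4) for $t-1$ at each $z_m^t$, use (3), and average with the weights $w^t$. This gives

$$\Lambda_{t-1}(\bar z)+\bar c\ge\mu\,\mathcal L(F^{t-1}).$$

Since $a_t(\bar z-F^t)=\mu(F^t-F^{t-1})$, we also have

$$\Lambda_t(\bar z)-\Lambda_{t-1}(\bar z)=a_t\mathcal L(F^t)+\mu\langle\nabla\mathcal L(F^t),F^t-F^{t-1}\rangle.$$

Adding the two relations proves (5).

*Step 2: the assistance weights.* At $w^t$, the derivative of Alice's objective with respect to $w_m$ is $c_m^t-\langle U^t,z_m^t\rangle$. By optimality on the simplex, each of these numbers is at least their $w^t$-average. Hence

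$$\Lambda_t(z_m^t)+c_m^t\ge\Lambda_t(\bar z)+\bar c\qquad\text{for every }m.\tag{6}$$

*Step 3: the change in the residual.* For $v\in\mathcal S$, bound $\mathcal L(F^{t-1}+v)$ from below by the tangent at $F^t$, and from above by (1) at $F^{t-1}$. This gives

$$\Delta\ge\langle r^{t-1}-r^t,v\rangle-\tfrac C2\|v\|^2.$$

Take $v=-(a_t/\mu)(h-z_m^t)$. Since $V^t-U^t=a_t(r^{t-1}-r^t)$ and $Ca_t^2\le\mu$,

$$\mu\Delta+\langle V^t-U^t,h-z_m^t\rangle+\tfrac12\|h-z_m^t\|^2\ge0.\tag{7}$$

By (2),

$$\Lambda_t(h)+\psi_{m,t}(h)\ge\Lambda_t(z_m^t)+c_m^t+\langle V^t-U^t,h-z_m^t\rangle+\tfrac12\|h-z_m^t\|^2.$$

Applying (6), (5) and (7) in this order proves (4).

*Step 4: combining the organizations.* Let $\lambda\in P_M$ have positive entries. Apply (4) at $h=f_m/\lambda_m$ and average with the weights $\lambda_m$. Since $\Lambda_T$ is affine,

$$a_{1:T}\,\mathcal L(F^T)\le\Lambda_T(f)+\sum_m\frac{\psi_{m,T}(f_m)}{\lambda_m}\le a_{1:T}\,\mathcal L(f)+\sum_m\frac{\psi_{m,T}(f_m)}{\lambda_m}.$$

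Choose $\lambda_m\propto\sqrt{\psi_{m,T}(f_m)}+\varepsilon$, let $\varepsilon\downarrow0$, and use $a_{1:T}=T(T+1)/(8C)$. ∎

### B.2 Proof of Theorem 1

We verify (2) and (3) for each procedure. Fix $m$ and $t$, and write $\rho=\|h\|_{1,m}$ for $h\in\mathcal S_m$. If a call on $u$ returns $g$, then $\langle u,h\rangle\le\rho\langle u,g\rangle$.

**Part (a).** Take $\psi_{m,t}(h)=\|h\|_2^2+2\delta t\rho^2$. Let $Q(h)=\|h\|_2^2-\langle V,h\rangle$ and $\Phi_j=Q(z_j)+\beta\nu_j$. At local step $j$, put $x=(1-\gamma)z_{j-1}$, so that $u=V-2x$. Since $\|g\|_2\le1$,

$$\Phi_j\le Q(x)+(1-\gamma)\beta\nu_{j-1}+\gamma\big[(\beta+\gamma)s^2-s\langle u,g\rangle\big].$$

The chosen $s$ minimizes the bracket. Comparing with $s=\rho$ bounds the bracket by $(\beta+\gamma)\rho^2-\langle u,h\rangle$. Moreover,

$$Q(x)-\gamma\langle u,h\rangle\le Q(x+\gamma h)\le(1-\gamma)Q(z_{j-1})+\gamma Q(h).$$

Therefore $E_j=\Phi_j-Q(h)-\beta\rho^2$ satisfies $E_j\le(1-\gamma)E_{j-1}+\gamma^2\rho^2$, and so

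$$j(j+1)E_j\le(j-1)jE_{j-1}+4\rho^2.$$

Summing over $j$ gives

$$Q(z)+\beta\nu_k\le Q(h)+(\beta+\delta)\|h\|_{1,m}^2\qquad(h\in\mathcal S_m).\tag{8}$$

The fit $z$ is a convex combination of the functions $sg$, and $\nu_k$ is the same combination of the numbers $s^2$. Thus $\|z\|_{1,m}^2\le\nu_k$. Since $\beta-\delta=2\delta(t-1)$, this proves (3).

Now apply (8) at $(h+z)/2$, using

$$Q\Big(\frac{h+z}2\Big)=\frac{Q(h)+Q(z)}2-\frac{\|h-z\|_2^2}4,\qquad\Big\|\frac{h+z}2\Big\|_{1,m}^2\le\frac{\rho^2+\nu_k}2.$$

After multiplying by two and rearranging, we obtain

$$Q(z)+(\beta-\delta)\nu_k+\tfrac12\|h-z\|_2^2\le Q(h)+(\beta+\delta)\rho^2.$$

This is (2), because $\beta+\delta=2\delta t$. Under (H) we have $\|h\|_2\le\rho$, so $\psi_{m,T}(h)\le(1+8T/k)\rho^2$. Apply Lemma 1 and take the infimum over decompositions of $f$.

**Part (b).** Take $\psi_{m,t}=\frac12\|\cdot\|_2^2$. The fit $z$ is the orthogonal projection of $V$ onto $\mathcal S_m$, so (2) and (3) hold with equality. Apply Lemma 1.

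**Part (c).** Here $\|\cdot\|=\|\cdot\|_1$, which is at most $\|\cdot\|_{1,m}$ on $\mathcal S_m$. Each organization uses whichever of the following two penalties has the smaller constant, and we set $\psi_{m,t}=\psi_m$ for $t\ge1$.

Since $\mathcal F_m$ is bounded, $\|\cdot\|_{1,m}$ is a norm on $\mathcal S_m$. By John's theorem [25], there is a Euclidean norm $|\cdot|$ on $\mathcal S_m$ with $\rho\le|h|\le\sqrt{d_m}\,\rho$. For $\psi_m=\frac12|\cdot|^2$, optimality of $z$ gives

$$\psi_m(h)=c+\langle V,h-z\rangle+\tfrac12|h-z|^2.$$

So (2) and (3) hold, and $\psi_m(h)\le\frac12d_m\rho^2$.

If $\mathcal F_m=\{g_i\}$ is finite, let $n=\max(3,|\mathcal F_m|)$, $q=2\ln n$ and $p=q/(q-1)$. Define

$$\Psi(\theta)=\tfrac12e(q-1)\|\theta\|_{\ell_p}^2,\qquad\psi_m(h)=\min\Big\{\Psi(\theta):\sum_i\theta_ig_i=h\Big\}.$$

For $1<p\le2$, the function $\frac12\|\cdot\|_{\ell_p}^2$ is $(p-1)$-strongly convex in $\ell_p$ [26]. Here $p-1=1/(q-1)$ and $\|\theta\|_{\ell_1}^2\le e\|\theta\|_{\ell_p}^2$. Hence $\Psi$ is $1$-strongly convex in $\ell_1$, and $\Psi\ge\frac12\|\cdot\|_{\ell_1}^2$.

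Strong convexity at the maximizer of $\langle V,\sum_i\theta_ig_i\rangle-\Psi(\theta)$ gives (2). Condition (3) follows from $c=\psi_m(z)\ge\frac12\|z\|_1^2$. Finally, $\psi_m(h)\le\frac12(2e\ln n)\rho^2$. Lemma 1 gives the stated bound.

**Part (d).** Take $\psi_{m,t}(h)=(2t+1)\rho^2$. Condition (3) holds because $\|z\|_{1,m}\le s$. By the choice of $s$,

$$2t\rho^2-\langle V,h\rangle\ge2t\rho^2-\rho\langle V,g\rangle\ge2ts^2-\langle V,z\rangle.$$

Adding $\rho^2+s^2\ge\frac12\|h-z\|_1^2$ gives (2). Apply Lemma 1 and use $2T+1\le2(T+1)$.

In all four cases, $\limsup_T\mathcal L(F^T)\le\mathcal L(f)$ for every $f\in\mathcal S$. Since $F^T\in\mathcal S$, the loss converges to its infimum. ∎

### B.3 Proof of Theorem 2(a)

Classes that are not specified equal $\{0\}$. We take $\mathcal L(F)=\frac C2\|F-y\|_2^2$ and $f=y$, and give one instance for each term of the maximum.

**The term $1/(kT)$.** Let $\mathcal F_1$ be an orthonormal basis $e_1,\dots,e_n$ with $n=2kT$, and let $y=(B/n)\sum_ie_i$. The output uses at most $n/2$ basis vectors. Hence

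$$\mathcal L(\hat F)\ge\frac C2\cdot\frac n2\cdot\frac{B^2}{n^2}=\frac{CB^2}{8kT}.$$

**The term $1/(T+1)^2$.** Let $n=T+1$, $q=2kT$, $D=2nq$ and $H=\mathbb R^n\otimes\mathbb R^D$, viewed as the space of $n\times D$ matrices. Put $\varphi_j=(e_j-e_{j+1})/\sqrt2$ for $j<n$, and $\varphi_n=e_n$. Organization 1 owns the odd indices and organization 2 the even ones. The $\varphi_j$ owned by one organization are orthonormal.

Let $H_m=\mathrm{span}\{\varphi_j:m\text{ owns }j\}\otimes\mathbb R^D$, with orthogonal projection $\Pi_m$. Fix a unit vector $v\in\mathbb R^D$, and set $y=\lambda e_1\otimes v$ with $\lambda=B/(2\sqrt n)$.

Let $O$ be uniformly distributed among the orthogonal maps of $H$ that fix $y$, and let $\mathcal F_m$ be the unit ball of $OH_m$. A call on $u$ returns $O\Pi_mO^{-1}u$ normalized, or zero if this vector vanishes. Since $e_1=\sqrt2\sum_{j<n}\varphi_j+\varphi_n$,

$$\|y\|_1\le\lambda\sqrt2\Big(\sqrt{\lceil n/2\rceil}+\sqrt{\lfloor n/2\rfloor}\Big)\le B.$$

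Order the calls of round $t$ so that the owner of index $t$ acts last. This does not affect the protocol. We reveal $O$ only as needed, on the subspace $W$ spanned by $y$ and the preimages under $O$ of all queries and answers so far. By invariance, $O$ is conditionally uniform among the orthogonal maps with the revealed restriction.

For a new query $u$, the component of $O^{-1}u$ in $W^\perp$ is therefore zero or has a uniformly distributed direction. We may generate it as a multiple of the projection onto $W^\perp$ of a fresh standard Gaussian matrix $\xi$. Then $O^{-1}u\in W+\mathbb R\xi$.

Draw the independent matrices $\xi_1,\dots,\xi_q$ in advance, and let $\Gamma\subset\mathbb R^D$ be the span of all their rows. Define

$$W_t=\mathrm{span}(e_1,\dots,e_t)\otimes v+\mathbb R^n\otimes\Gamma,\qquad Z_t=\mathrm{span}(\varphi_1,\dots,\varphi_t)\otimes v+\mathbb R^n\otimes\Gamma.$$

Suppose that $W\subset W_t$ at the start of round $t\le T$, as is true for $t=1$. The projection of the organization that does not own $t$ maps $W_t$ into $Z_{t-1}\subset W_t$. The projection of the owner maps $W_{t+1}$ into $Z_t\subset W_{t+1}$. Every $\xi_i$ lies in $\mathbb R^n\otimes\Gamma$, so $W\subset W_{t+1}$ at the end of the round. By induction, the preimages of all answers lie in $Z_T$, and so does $O^{-1}\hat F$.

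Let $v'$ be the projection of $v$ onto $\Gamma^\perp$. The vector $(e_1+\dots+e_n)\otimes v'$ is orthogonal to $Z_T$. Its norm is $\sqrt n\,|v'|$, and its inner product with $y$ is $\lambda|v'|^2$. Hence

$$\|\hat F-y\|_2^2=\|O^{-1}\hat F-y\|_2^2\ge\lambda^2|v'|^2/n.$$

The subspace $\Gamma$ is uniformly distributed and has dimension $D/2$, so $\mathbb E|v'|^2=1/2$. Thus $\mathbb E\,\mathcal L(\hat F)\ge CB^2/(16n^2)$ on average over $O$, and hence for some fixed $O$. ∎

### B.4 Proof of Theorem 2(b)

**The instance.** Let $n=T+1$. Take a rooted tree of depth $n$ in which every internal node has $b$ children, where $b$ will be large. Organization 1 owns the odd levels and organization 2 the even ones.

Each node of depth $j-1<n$ carries an independent, uniformly random pointer to one of its children. This pointer belongs to the owner of level $j$. A root-to-leaf path $\pi=(v_1,\dots,v_n)$ is *$m$-consistent* if it follows the pointers at all levels owned by $m$. Let $\pi^*=(v_1^*,\dots,v_n^*)$ be the path that follows every pointer, and let $v_0^*$ be the root.

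The sample consists of all assignments $x$ of signs to the non-root nodes. For $j\le n+1$, put $p_{m,j}=2/3$ if $m$ owns level $j$, and $p_{m,j}=1/3$ otherwise. For a path $\pi$ and $m\in\{1,2\}$, define

$$h_{m,\pi}(x)=\begin{cases}1&\text{if the first }j\text{ with }x_{v_j}=-1\text{ is owned by }m,\\0&\text{if it is owned by the other organization},\\p_{m,n+1}&\text{if there is no such }j.\end{cases}$$

Then $h_{1,\pi}+h_{2,\pi}=1$. Backward induction, using $\frac12+\frac12\cdot\frac13=\frac23$ and $\frac12\cdot\frac23=\frac13$, gives

$$\mathbb E_N\big[h_{m,\pi}\mid x_{v_1}=\dots=x_{v_{j-1}}=1\big]=p_{m,j}.\tag{9}$$

Let $g_{m,\pi}=h_{m,\pi}-\frac13$ and $\mathcal F_m=\{g_{m,\pi}:\pi\text{ is }m\text{-consistent}\}$. The other classes equal $\{0\}$, and calls break ties in a fixed order. Take

$$\mathcal L(F)=\alpha\ln\mathbb E_Ne^{-F/\tau},\qquad\tau=\frac B{12n\ln2},\qquad\alpha=4C\tau^2.$$

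This loss is convex and does not depend on the pointers. Its second derivative along $g_{m,\pi}$ is $\alpha/\tau^2$ times a variance of $g_{m,\pi}$. That variance is at most $1/4$, so (A1) holds.

The function $f=\frac B2(g_{1,\pi^*}+g_{2,\pi^*})$ is the constant $B/6$. It satisfies $\|f\|_1\le B$ and $\mathcal L(f)=-2\alpha n\ln2$.

**A protocol must find $\pi^*$.** Let $\Omega^*=\{x:x_{v_j^*}=1\text{ for all }j\}$, which has probability $2^{-n}$. Suppose that $\pi\ne\pi^*$ is $m$-consistent. The first level $j$ at which the two paths differ is not owned by $m$. Conditionally on $\Omega^*$, the signs at $v_1,\dots,v_{j-1}$ equal one, while those at $v_j,\dots,v_n$ are independent and uniform. By (9), $\mathbb E_N[g_{m,\pi}\mid\Omega^*]=0$.

So if no call returns a function indexed by $\pi^*$, then $\mathbb E_N[\hat F\mid\Omega^*]=0$. Jensen's inequality gives $\mathbb E_Ne^{-\hat F/\tau}\ge2^{-n}$, and therefore

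$$\mathcal L(\hat F)-\mathcal L(f)\ge\alpha n\ln2=\frac{CB^2}{36n\ln2}\ge\frac{CB^2}{25n}.$$

**Finding $\pi^*$ is unlikely.** Fix the random seed of the protocol. We may assume that each of the two organizations makes exactly $k$ calls per round. Record each answer as a sign and a path, and let $\mathcal T_t$ be the record of the first $t$ rounds. The entropy of $\mathcal T_T$ is at most $S=2kT\ln(2b^n)$.

An organization's answers in a round are determined by the earlier record and its own pointers. So prescribing $(\mathcal T_t,v_t^*)$ imposes separate conditions on the two organizations' pointers. The two families of pointers are thus conditionally independent given $(\mathcal T_t,v_t^*)$.

Let $\varepsilon_t$ be the expected total variation distance between the law of $v_{t+1}^*$ given $(\mathcal T_t,v_t^*)$ and the uniform law on the children of $v_t^*$. Then $\varepsilon_0=0$. We claim that

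$$\varepsilon_{t+1}\le\varepsilon_t+\sqrt{S/(2b)}\qquad(t<T).\tag{10}$$

By symmetry, suppose that organization 1 owns level $t+1$. Let $A$ be the answers of organization 2 in round $t+1$. For a child $c$ of $v_t^*$, let $Y_c$ be the pointer at $c$, which belongs to organization 2. Let $\delta_c$ be the distance from uniform of the law of $Y_c$ given $(\mathcal T_t,v_t^*,A)$.

Given $(\mathcal T_t,v_t^*)$, the node $v_{t+1}^*$ and the new answers of organization 1 are jointly independent of the pointers and answers of organization 2. Hence $\varepsilon_{t+1}=\mathbb E\,\delta_{v_{t+1}^*}$, and conditioning on $A$ does not change the law of $v_{t+1}^*$. Since $0\le\delta_c\le1$,

$$\varepsilon_{t+1}\le\varepsilon_t+\mathbb E\,\frac1b\sum_c\delta_c.$$

Given $v_t^*$ alone, the $Y_c$ are independent and uniform. Their mutual informations with the record therefore satisfy

$$\sum_cI(Y_c;\mathcal T_t,A\mid v_t^*)\le I\big((Y_c)_c;\mathcal T_t,A\mid v_t^*\big)\le S.$$

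Pinsker's and Jensen's inequalities give $\mathbb E\frac1b\sum_c\delta_c\le\sqrt{S/(2b)}$, which proves (10).

The record $\mathcal T_T$ contains at most $2kT$ paths, and $\pi^*$ ends at $v_{T+1}^*$. So the probability that the record contains $\pi^*$ is at most

$$\frac{2kT}b+\varepsilon_T\le\frac{2kT}b+T\sqrt{\frac S{2b}}.$$

Since $S$ grows only logarithmically in $b$, this is at most $1/2$ for large $b$, uniformly in the seed. By averaging, there is a fixed choice of pointers for which the protocol misses $\pi^*$ with probability at least $1/2$ over its seed. ∎
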